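# THE INFORMATION IN THE LABELS OF A NOISY TRAJECTORY

Claude

*Autonomous unpublished manuscript*

> Let $f$ be an oriented, uniformly bi-Lipschitz arc in $\mathbb R^d$ belonging to a Hölder ball of order $\beta>2$. It is observed at the times $k/n$ with independent $\mathcal N(0,\sigma^2I)$ errors, where $\sigma=\sigma_n\le1$ is known, and only the unordered set of observations is kept. We prove that this set is asymptotically equivalent, in Le Cam's sense, to the labelled data if and only if $\sigma=o(n^{-5/(8\beta-6)})$, although the labels cannot be recovered once $n\sigma\to\infty$. For $\sigma\ge1/n$, the labelled minimax rate for $f$ is attainable without labels if and only if $\sigma=O(n^{-1/(2\beta-1)})$. When $\sigma\to0$ and $n\sigma\to\infty$, we also find the exact asymptotic Fisher information that the set carries about oscillations with wavelength of order $\sigma$.

*AMS subject classifications.* Primary 62B15, 62G08; secondary 62C20.

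*Key words and phrases.* Unlabelled data, shuffled regression, asymptotic equivalence, trajectory estimation.

## 0. Introduction

Let $f$ map $[0,1]$ smoothly into $\mathbb R^d$, $d\ge1$, and put $t_k=k/n$. In ordinary regression one observes

$$Z_k=f(t_k)+\sigma\xi_k,\qquad k=1,\dots,n,\tag{0.1}$$

where the $\xi_k$ are independent standard normal vectors and $\sigma\in(0,1]$ is known. Chow (1987) asked what can be done with the unordered set

$$\mathcal Z=\{Z_1,\dots,Z_n\}\tag{0.2}$$

alone. He noted that a closed curve loses its time origin. He therefore estimated the set $f([0,1])$ instead of $f$, and obtained a logarithmic rate for $d=2$ and fixed $\sigma$.

For a simple arc only the direction of travel is ambiguous. One can then return to $f$ itself and ask how much information disappears with the labels. Fix $\beta>2$ and $M\ge2$, and let $\mathcal F$ consist of all $f$ with

$$\|f\|_{C^\beta}\le M,\qquad |f(s)-f(t)|\ge|s-t|/M,\qquad (f(1)-f(0))\cdot e_1\ge1/M.\tag{0.3}$$

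Here $\|f\|_{C^\beta}$ is the maximum of the sup norms of $f,\dots,f^{(\lceil\beta\rceil-1)}$ and the Hölder constant of the last derivative. The third condition fixes the direction. Since (0.2) is a function of (0.1), the Le Cam distance between the two experiments is

$$\Delta=\inf_{\mathsf M}\ \sup_{f\in\mathcal F}\ d_{TV}\big(\mathsf M(\mathcal Z),(Z_1,\dots,Z_n)\big),$$

where $\mathsf M$ ranges over randomized maps and $d_{TV}\in[0,1]$ is the total variation distance between laws.

Our main result is that $\Delta\to0$ exactly when $\sigma=o(n^{-5/(8\beta-6)})$. Below this threshold every test, confidence band or estimator based on (0.1) can be imitated from (0.2), with an error in law that tends to zero. This does not come from restoring the labels, since each point can be confused with about $n\sigma$ others. We also find the larger noise level at which the minimax rate deteriorates, and the exact loss of Fisher information at frequencies of order $1/\sigma$.

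For fixed noise, later work on estimating the support [Genovese et al. (2012), Capitao-Miniconi, Gassiat and Lehéricy (2023)] also gives logarithmic rates. So does work on unlabelled monotone regression with Gaussian errors [Rigollet and Weed (2019), Balabdaoui, Doss and Durot (2021), Slawski and Sen (2022)]. Slawski and Sen recover the permutation under a separation condition, which for our design reads $\sigma\sqrt{\log n}\le c/n$.

The closest work is that of Durot and Mukherjee (2024). They let $\sigma\to0$ for monotone functions without smoothness, and bound the error by $\sigma$, improved at best by logarithmic factors. With smoothness, our error at $\sigma=n^{-1/(2\beta-1)}$ is of order $\sigma^\beta$.

Han and Niles-Weed (2024) and Liang and Han (2025) compare an unordered sample with an i.i.d. sample from the average law, rather than with the labelled sample. Houssineau, Jasra and Singh (2018) study the loss of Fisher information under permutation. For a two-snapshot transport model, the preprint arXiv:2612.34155 compares the labelled information at one frequency with the precision of a label-free statistic. We know of no earlier equivalence theorem for (0.1) and (0.2) in a range where the labels are unrecoverable.

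## 1. Preliminary results on arcs, splines and Gaussian vectors

Throughout, $n$ is large, and $c,C$ are positive constants depending only on $d,\beta,M$ unless otherwise stated. Functions are identified with their values on the design, which lie in $H=(\mathbb R^d)^n$. Put

$$\langle u,v\rangle=n^{-1}\sum u_k\cdot v_k,\qquad \|u\|_p^p=n^{-1}\sum|u_k|^p,\qquad \|u\|=\|u\|_2.$$

The Hilbert–Schmidt norm is written $\|\cdot\|_{HS}$.

**(a)** *Each $f\in\mathcal F$ extends to $\mathbb R$ with $C^2$ norm at most $C$. There is also $\tau:\mathbb R^d\to\mathbb R$ with $\|\tau\|_{C^2}\le C$ and $\tau(f(t))=t$ on $[0,1]$.*

The extension is standard. For $s\in[0,1]$ let $v=f'(s)/|f'(s)|$. The function $v\cdot f(t)$ has derivative at least $1/(2M)$ for $|t-s|\le1/(2M^2)$. Extend its inverse to a function $u_s$ on $\mathbb R$ with bounded $C^2$ norm. By (0.3), $z\mapsto u_s(v\cdot z)$ inverts $f$ in the ball of radius $1/(2M^3)$ about $f(s)$. Now combine boundedly many of these functions by smooth cutoffs that sum to one on the arc.

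**(b)** *If $f,\tilde f\in\mathcal F$ and a permutation $\pi$ satisfy $\max_k|\tilde f(t_k)-f(t_{\pi(k)})|\le\eta$, then $\max_k|t_{\pi(k)}-t_k|\le C\eta$.*

We may suppose $\eta$ small. Put $u=\tau\circ\tilde f$, so that $|u(t_k)-t_{\pi(k)}|\le C\eta$. The function $\tilde f-f\circ u$ is bounded in $C^2$ and is $O(\eta+1/n)$ on $[0,1]$. Its derivative is therefore $O((\eta+1/n)^{1/2})$. Since $|\tilde f'|\ge1/M$, the derivative $u'$ has no zero.

Sorting two real sequences does not increase their maximum distance. So either $|u(t_k)-t_k|\le C\eta$ for all $k$, which proves the claim, or $|u(t_k)-t_{n+1-k}|\le C\eta$ for all $k$. The latter gives $\tilde f(1)-\tilde f(0)=f(0)-f(1)+O(\eta+1/n)$, contrary to (0.3).

**(c)** Let $r=\lceil\beta\rceil$, and let $m\le n^{13/16}$ be a power of two. Denote by $V_m$ the $\mathbb R^d$-valued $C^{r-1}$ splines on $\mathbb R$ of degree at most $r$ with knots $1/m,\dots,(m-1)/m$. These spaces are nested, and $\dim V_m\le Cm$.

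For $\psi\in V_m$ let $a_i$ be the maximum of $|\psi|$ on $[(i-1)/m,i/m]$, $1\le i\le m$. Equivalence of norms on polynomials gives, for $1\le p\le\infty$,

$$\|\psi\|_p\asymp\Big(m^{-1}\sum a_i^p\Big)^{1/p},\qquad \|\psi\|_\infty\le Cm^{1/p}\|\psi\|_p.\tag{1.1}$$

Thus $V_m$ may be regarded as a subspace of $H$. Its orthogonal projection $P_m$ satisfies

$$\|P_mu\|_p\le C\|u\|_p,\qquad \|g-P_mg\|_\infty\le Cm^{-\beta}\|g\|_{C^\beta}.\tag{1.2}$$

Indeed, the B-spline basis is $L^p$-stable, and splines approximate $C^\beta$ functions to order $m^{-\beta}$ [de Boor (1978)]. By (1.1) the Gram matrix of that basis in $H$ is banded with bounded condition number. Its inverse therefore decays geometrically off the diagonal [Demko (1977)], and (1.2) follows.

If $g$ is the difference of two members of $\mathcal F$, then

$$\|g\|_\infty\le C(m^{1/8}\|g\|_8+m^{-\beta}),\qquad \|g\|_\infty\le C\|g\|_8^{8/9}.\tag{1.3}$$

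The first bound follows from (1.1) and (1.2). The second holds because $g$ is Lipschitz, so that $|g_k|\ge\|g\|_\infty/2$ for at least $cn\|g\|_\infty$ indices.

**(d)** *From $\mathcal Z$ one can generate $N$ independent sets of the form (0.2) with noise level $\sigma\sqrt N$.*

Attach independent standard normal vectors $\zeta_1,\dots,\zeta_N$ to each point $z$, and put $z+\sigma\sqrt N(\zeta_j-\bar\zeta)$ in the $j$th set. The new errors are jointly normal and uncorrelated. This is the familiar cloning of a Gaussian observation [see Nemirovski (2000)], and it needs no labels.

**(e)** By Pinsker's inequality, $d_{TV}(\mathcal N(\mu,\Sigma),\mathcal N(0,I))\le C(|\mu|+\|\Sigma-I\|_{HS})$ in every dimension.

**(f)** *Let $X=\sum_kX_k(\xi_k)$, where the $X_k$ are centered $C^1$ maps into a Euclidean space. Suppose that $\Sigma=\operatorname{Cov}X\ge I/4$ and that, for some $\kappa\le1$,*

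$$\|X_k'(0)\|\le\alpha,\qquad \|X_k'(y)-X_k'(0)\|\le\alpha\kappa(1+|y|)^{r+4}.$$

*If $\zeta$ is an independent standard normal vector and $0<\eta\le1/2$, then*

$$d_{TV}\big(X+\eta\zeta,\ \mathcal N(0,\Sigma+\eta^2I)\big)\le C\sqrt n\,\alpha^2\kappa\log(1/\eta).\tag{1.4}$$

We use a Stein kernel, as in Chatterjee (2009). Let $\xi^s=s\xi+\sqrt{1-s^2}\,\xi'$, with $\xi'$ an independent copy of $\xi$. The identity $\operatorname{Cov}(F(\xi),G(\xi))=\int_0^1E[\nabla F(\xi)\cdot\nabla G(\xi^s)]\,ds$ shows that

$$\Gamma=\sum_kX_k'(\xi_k)\int_0^1E[X_k'(\xi_k^s)^*\mid\xi_k]\,ds$$

satisfies $E\Gamma=\Sigma$ and $E\langle X,\nabla h(X)\rangle=E\langle\Gamma,\nabla^2h(X)\rangle_{HS}$ for smooth $h$ with bounded derivatives. The summands of $\Gamma$ are independent and have rank at most $d$. The $k$th is within $C\alpha^2\kappa$ of the constant $X_k'(0)X_k'(0)^*$ in $L^2$. Hence $E\|\Gamma-\Sigma\|_{HS}\le C\sqrt n\,\alpha^2\kappa$.

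For a Borel set $B$ put $h(x)=P(x+\eta\zeta\in B)$, and let $Y\sim\mathcal N(0,\Sigma)$ be independent of $\xi$. Then

$$\frac d{ds}Eh(\sqrt{1-s}\,X+\sqrt s\,Y)=\tfrac12E\big\langle\Sigma-\Gamma,\ \nabla^2h(\sqrt{1-s}\,X+\sqrt s\,Y)\big\rangle_{HS}.$$

After averaging over $Y$, the Hessian is that of a $[0,1]$-valued function convolved with $\mathcal N(0,vI)$, where $v=\eta^2+s/4$. Its Hilbert–Schmidt norm is at most $\sqrt2/v$, because $\operatorname{Var}\langle\zeta,S\zeta\rangle=2\|S\|_{HS}^2$ for symmetric $S$. Integration over $s\in[0,1]$ gives (1.4).

**(g)** Let $\Pi$ denote conditional expectation given $\mathcal Z$, and let $\phi$ be the standard normal density. Put

$$D_{jk}=\frac{f(t_k)-f(t_j)}\sigma,\qquad \ell_D(y)=\frac{\phi(y+D)}{\phi(y)},\qquad b^D(y)=b(y+D)\ell_D(y).$$

*For each $j$ in some index set, suppose that $Eb_j(\xi_j)=0$ and $E|b_j(\xi_j)|^4\le\alpha_j^4$. Let $I_j$ be a set of $h$ indices $k$ with $|D_{jk}|\le M$. Then*

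$$E\Big|\Pi\sum_j\Big[b_j(\xi_j)-h^{-1}\sum_{k\in I_j}b_j^{D_{jk}}(\xi_k)\Big]\Big|^2\le Ch^{-1}\sum_j\alpha_j^2.\tag{1.5}$$

To see this, multiply $b_j(\xi_j)$ by a symmetric function of the data, and interchange $Z_j$ and $Z_k$ in the integral that defines the expectation. For $k\ne j$ and $D=D_{jk}$ this gives

$$\Pi[b_j(\xi_j)-b_j^D(\xi_k)]=\Pi[b_j^D(\xi_k)(\ell_{-D}(\xi_j)-1)].$$

For $k=j$ the left side is zero. Both factors on the right have mean zero, so products belonging to different unordered pairs $\{j,k\}$ are orthogonal. Each product has second moment at most $C\alpha_j^2$. As $\Pi$ is a contraction, (1.5) follows.

## 2. Statements of the main results

Put

$$K=(n/\sigma^2)^{1/(2\beta+1)},\qquad \varepsilon=\frac\sigma{\sqrt n}=K^{-\beta-1/2},\qquad \Lambda=\sigma^2K^{5/2}=(n^5\sigma^{8\beta-6})^{1/(4\beta+2)}.$$

The labelled data have law $\mathcal N(f,\varepsilon^2I)$ in $H$. For $\sigma\ge1/n$ their minimax squared error has the classical order $K^{-2\beta}$ [see Tsybakov (2009)]. Note that $K\ge n^{1/(2\beta+1)}$.

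We begin with a heuristic argument. At a curve $f_0$, the labelled score in a direction $\psi$ is proportional to $\sum\psi(t_k)\cdot(Z_k-f_0(t_k))$, which seems to require the labels. But every smooth vector field along a simple arc is the restriction of a gradient. With $\tau$ constructed from $f_0$ as in Section 1a, define

$$\Phi_\psi(z)=\int_0^{\tau(z)}\psi\cdot f_0'\,dt+\psi(\tau(z))\cdot[z-f_0(\tau(z))].\tag{2.1}$$

This is an explicit extension of Whitney type, and

$$\nabla\Phi_\psi(z)=\psi(\tau)+\{\psi'(\tau)\cdot[z-f_0(\tau)]\}\nabla\tau,\qquad \nabla\Phi_\psi(f_0(t))=\psi(t).\tag{2.2}$$

So the symmetric statistic $\sum\Phi_\psi(Z_k)$, centered by a known constant, reproduces the score to first order.

At frequency $j$ the second-order term changes the variance by a proportion $\sigma^2j^2$. About $K$ frequencies matter, and changes of variance add in squares. This suggests a distance $(\sum_{j\le K}\sigma^4j^4)^{1/2}\asymp\Lambda$, which our first theorem confirms.

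**THEOREM 1.** *Let $\mathcal F$ be the class (0.3), with $\beta>2$. For all large $n$ and all $0<\sigma\le1$,*

$$\Delta\le C(\Lambda+n^{-c}).\tag{2.3}$$

*If moreover $\sigma\ge1/n$, then*

$$\Delta\ge c\min(1,\Lambda)\qquad\text{and}\qquad \Delta\ge1-C/\min(K,\Lambda^2).\tag{2.4}$$

*In particular, $\Delta\to0$ if and only if $\sigma n^{5/(8\beta-6)}\to0$, and $\Delta\to1$ if $\sigma n^{5/(8\beta-6)}\to\infty$.*

Estimation at the optimal rate tolerates more noise. Let $\mathcal R_n=\inf\sup_{f\in\mathcal F}E\|\hat f-f\|^2$, where the infimum is over estimators based on $\mathcal Z$.

**THEOREM 2.** *Let $\beta>2$ and $1/n\le\sigma\le1$. Then $\mathcal R_n=O(K^{-2\beta})$ if and only if $\sigma K=O(1)$, that is, $\sigma=O(n^{-1/(2\beta-1)})$.*

For example, if $\beta=3$, the experiments are equivalent for $\sigma=o(n^{-5/18})$, and their minimax rates agree up to $\sigma\asymp n^{-1/5}$.

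The next theorem describes what is lost at frequencies of order $1/\sigma$.

**THEOREM 3.** *Fix $f\in\mathcal F$, $\lambda>0$ and a continuous function $a:[0,1]\to\mathbb R^d$. Let $a_T(t)$ and $a_N(t)$ be its components tangent and normal to the arc, and put $x(t)=\lambda^2/|f'(t)|^2$. Let $I_n$ be the Fisher information of $\mathcal Z$ at $\theta=0$ in the family $f(t)+\theta a(t)\cos(\lambda t/\sigma)$. If $\sigma\to0$ and $n\sigma\to\infty$, then*

$$\frac{2\sigma^2}nI_n\to\int_0^1\Big[\frac x{e^x-1}\,|a_T|^2+e^{-x}\,|a_N|^2\Big]dt.\tag{2.5}$$

With labels the limit is $\int|a|^2$. Thus the fraction $x/(e^x-1)$ of the information survives along the arc, and the fraction $e^{-x}$ survives across it.

Sections 3, 4 and 5 contain the three proofs. Section 6 discusses the assumptions.

## 3. Proof of Theorem 1

The upper bound rests on two lemmas.

**LEMMA 3.1.** *Let $B\ge1$, $\sigma\ge n^{-9/8}$ and $\sigma K\le B$. For $n\ge n_0(B)$ there is a randomized estimator $\hat f(\mathcal Z)$, taking finitely many values in $\mathcal F$, with $\sup_{\mathcal F}E\|\hat f-f\|_8^2\le C_BK^{-2\beta}$.*

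**LEMMA 3.2.** *Let $\sigma\ge n^{-9/8}$ and $\Lambda\le1$. For each $f_0\in\mathcal F$ there is a randomized map $\mathsf M_{f_0}$ such that, for every $f\in\mathcal F$,*

$$d_{TV}\big(\mathsf M_{f_0}(\mathcal Z),\ \mathcal N(f,\varepsilon^2I)\big)\le CQ^2(\Lambda+K^{-c}),\qquad Q=1+K^\beta\|f-f_0\|_8.$$

The condition $\sigma\ge n^{-9/8}$ gives $K^{5/4}\le n^{13/16}$, so Section 1c applies to all $m\le K^{5/4}$.

For the lower bounds, fix a nonzero smooth function $\chi$ with compact support in $(0,1)$. Given a large integer $L\le n$, put $m=\lfloor n/L\rfloor$, $\alpha=c_\chi(L/n)^\beta$ and

$$f_\theta(t)=\Big[t+\alpha\sum_{j=1}^m\theta_j\chi(nt/L-j+1)\Big]e_1,\qquad\theta\in[-1,1]^m.\tag{3.1}$$

For small $c_\chi$ the perturbation has $C^\beta$ norm at most $1/2$, so $f_\theta\in\mathcal F$. All coordinates of the data except the first are pure noise, so we may take $d=1$ when using (3.1). The parameter $\theta_j$ affects only the $j$th block of $L$ observations. Write

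$$u_k=\alpha\chi(k/L)/\sigma,\qquad s^2=\sum_{k=1}^Lu_k^2\asymp(KL/n)^{2\beta+1}.\tag{3.2}$$

**LEMMA 3.3.** *Let $\sigma\ge1/n$ and $L=\lfloor n/K\rfloor$. Choose $\chi\ge0$ with $\chi(t)=t$ on $[1/4,3/4]$, and let $\theta_1$ be uniform on $\{-1,1\}$. Let $p$ and $p'$ be the smallest error probabilities for guessing $\theta_1$ from the labelled and the unordered first block, respectively. Then $c\le p\le1/2$ and $p'-p\ge c\min(1,\sigma K)^2$.*

We first deduce (2.3). Let $\mathcal F_0\subset\mathcal F$ be a finite net of mesh $\min(\sigma,K^{-\beta})$ in the sup norm. Choose $\tilde f\in\mathcal F_0$ and an ordering $Z_{\pi(1)},\dots,Z_{\pi(n)}$ of $\mathcal Z$ that minimize $\max_k|Z_{\pi(k)}-\tilde f(t_k)|$. The minimum is at most $\sigma(1+\max|\xi_k|)$. By Section 1b,

$$\max_k|t_{\pi(k)}-t_k|+\|\tilde f-f\|_\infty\le C\sigma(1+\max_k|\xi_k|).\tag{3.3}$$

If $\sigma<n^{-9/8}$, this ordering is the true one unless $\max|\xi_k|>cn^{1/8}$, and (2.3) follows.

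Now let $\sigma\ge n^{-9/8}$. We may assume $\Lambda\le1/2$. We glue the local maps together by the two-sample argument of Nussbaum (1996). Use Section 1d to obtain independent sets $\mathcal Z_1,\mathcal Z_2$ with noise level $\sigma\sqrt2$, and let $Y_1,Y_2$ be their labelled versions. Lemmas 3.1 and 3.2 apply at this noise level. Put

$$\tilde Y_2=\mathsf M_{\hat f(\mathcal Z_1)}(\mathcal Z_2),\qquad \tilde Y_1=\mathsf M_{\hat f(\tilde Y_2)}(\mathcal Z_1),$$

where $\hat f$ ignores the order of $\tilde Y_2$.

Since $EQ^2\le C$, the law of $(\mathcal Z_1,\tilde Y_2)$ is within $C(\Lambda+K^{-c})$ of that of $(\mathcal Z_1,Y_2)$. Applied to the latter pair, the second operation gives a law within the same distance of that of $(Y_1,Y_2)$. Finally, $(Y_1+Y_2)/2$ has the law of (0.1). So $(\tilde Y_1+\tilde Y_2)/2$ achieves (2.3).

Next we deduce (2.4). In the setting of Lemma 3.3 take $\theta$ uniform on $\{-1,1\}^m$, where $m\asymp K$. With labels, $\theta$ can be guessed with a $\operatorname{Bin}(m,p)$ number of errors.

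Without labels, grant the statistician the unordered set of each block. The $\theta_j$ remain independent given these sets. Hence the number of errors of any rule is stochastically at least that of the coordinatewise Bayes rule, which is $\operatorname{Bin}(m,p')$. Therefore, for every $i$,

$$\Delta\ge P(\operatorname{Bin}(m,p)\le i)-P(\operatorname{Bin}(m,p')\le i).$$

For $i=\lfloor mp\rfloor$ and $p\le q\le p+m^{-1/2}$,

$$\frac d{dq}P(\operatorname{Bin}(m,q)\le i)=-mP(\operatorname{Bin}(m-1,q)=i)\le-c\sqrt m.$$

Thus $\Delta\ge c\min(1,\sqrt m(p'-p))$. For $i=m(p+p')/2$, Chebyshev's inequality gives $\Delta\ge1-C/(m(p'-p)^2)$. Since $\sqrt m(p'-p)\ge c\min(\sqrt K,\Lambda)$, both parts of (2.4) follow. The last sentence of the theorem follows too, because $\Lambda\to0$ uniformly over $\sigma<1/n$.

It remains to prove the lemmas. The first two use the following statistic. Given $f_0\in\mathcal F$ and $m$ as in Section 1c, define $T\in V_m$ and the linear map $A:H\to V_m$ by

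$$\langle T,\psi\rangle=n^{-1}\sum_k\big[\Phi_\psi(Z_k)-E\Phi_\psi(f_0(t_k)+\sigma\xi_k)\big],$$

$$\langle Au,\psi\rangle=n^{-1}\sum_ku_k\cdot E\nabla\Phi_\psi(f_0(t_k)+\sigma\xi_k),\qquad\psi\in V_m.$$

The statistic $T$ depends on the data only through $\mathcal Z$.

**LEMMA 3.4.** *Let $g=f-f_0$, and suppose that $\sigma m\le1$ and $m\|g\|_\infty\le1$. Each $\psi\in V_m$ has a nonnegative majorant $\bar\psi\in\mathbb R^n$, with $\|\bar\psi\|_p\le C\|\psi\|_p$ for all $p\in[1,\infty]$, such that*

$$|\nabla\Phi_\psi(z)|+m^{-1}|\nabla^2\Phi_\psi(z)|\le C(1+|y|)^{r+3}\bar\psi_k\tag{3.4}$$

*whenever $z=f_0(t_k)+sg_k+\sigma y$ with $0\le s\le1$. Moreover, for $1\le p\le\infty$ and $1\le q<\infty$,*

$$\|(A-P_m)u\|_p\le C\sigma m\|u\|_p,\tag{3.5}$$

$$\|E_fT-Ag\|_p\le Cm\|g\|_\infty\|g\|_p,\tag{3.6}$$

$$E_f\|T-E_fT\|_8^q\le C_q(\varepsilon\sqrt m)^q.\tag{3.7}$$

**Proof of Lemma 3.4.** With $a_i$ as in (1.1), put

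$$\bar\psi_k=\sum_ia_i(1+|mt_k-i|)^{-2}.$$

The weights have sum at most $C$ over $i$ and at most $Cn/m$ over $k$. With (1.1) this gives the norm bound. Clearly $|\psi(t_k)|\le4\bar\psi_k$.

Let $z=f_0(t_k)+w$. Then $|\tau(z)-t_k|+|z-f_0(\tau(z))|\le C|w|$. Let $i$ index the cell nearest to $\tau(z)$, so that $a_i\le C(1+m|w|)^2\bar\psi_k$. The spline is a polynomial on that cell, and the end pieces continue outside $[0,1]$. Hence

$$|\psi^{(j)}(\tau(z))|\le Cm^ja_i(1+m|w|)^{r-j},\qquad j=1,2.$$

Differentiating (2.2) gives $|\nabla^2\Phi_\psi(z)|\le Cm(1+m|w|)^{r+2}\bar\psi_k$. In (3.4) we have $m|w|\le1+|y|$, so the Hessian bound follows. The gradient bound follows by integration from $f_0(t_k)$.

Let $p'$ be the exponent conjugate to $p$. By (1.2), every $v\in V_m$ satisfies

$$\|v\|_p\le C\sup\{\langle v,\psi\rangle:\psi\in V_m,\ \|\psi\|_{p'}\le1\}.$$

Taylor's formula, (2.2) and (3.4) give

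$$|\langle(A-P_m)u,\psi\rangle|\le\frac{C\sigma m}n\sum|u_k|\bar\psi_k,\qquad |\langle E_fT-Ag,\psi\rangle|\le\frac{Cm}n\sum|g_k|^2\bar\psi_k.$$

Hölder's inequality yields (3.5) and (3.6).

Finally, $\langle T-E_fT,\psi\rangle$ is a sum of independent centered terms with $L^q$ norms at most $C_q\sigma\bar\psi_k/n$. By the Marcinkiewicz–Zygmund inequality its $L^q$ norm is at most $C_q\varepsilon\|\psi\|$. By (1.1), each coordinate of $T-E_fT$ has this form with $\|\psi\|\le C\sqrt m$. This proves (3.7) for $q\ge8$, and hence for all $q$. □

**Proof of Lemma 3.1.** Constants may depend on $B$. Write $Y=O_*(\delta)$ if $E|Y|^q\le C_q\delta^q$ for every $q\ge1$, uniformly in $f$. Fix $N$ with $(6/5)^{N-1}\ge2\beta$, and generate $N$ independent sets with noise level $\sigma'=\sigma\sqrt N$. By (3.3), the first set yields an estimator in $\mathcal F_0$ with error $O_*(\sigma\sqrt{\log n})=O_*(K^{-1/2})$.

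Suppose that $f_0\in\mathcal F_0$ has been computed and that $g=f-f_0$ satisfies $\|g\|_8=O_*(\delta)$, where $K^{-\beta}\le\delta\le K^{-1/2}$. Let $m$ be the largest power of two not exceeding $\min(\delta^{-2/3},K,c_0/\sigma')$. Compute $T$ from a fresh set, and put $D=A-P_m$.

For small $c_0$, (3.5) shows that $(I+D)^{-1}$ has norm at most 2 for $\|\cdot\|_8$. Let $f_1$ be a member of $\mathcal F_0$ nearest in this norm to $f_0+(I+D)^{-1}T$. We have

$$T-(I+D)g=(T-E_fT)+(E_fT-Ag)-(g-P_mg),$$

where expectations are conditional on $f_0$. So on the event $m\|g\|_\infty\le1$,

$$\|f_1-f\|_8\le C\big(\|T-E_fT\|_8+m\|g\|_\infty\|g\|_8+m^{-\beta}+K^{-\beta}\big).$$

On this event the first term is $O_*(K^{-\beta})$, by (3.7). By (1.3), $m\|g\|_\infty=O_*(\delta^{2/9})$, so the second term is $O_*(\delta^{11/9})$. Also $m^{-\beta}\le C(\delta^{4/3}+K^{-\beta})$. On the complementary event the error is at most $2M(m\|g\|_\infty)^6=O_*(\delta^{4/3})$.

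Thus $\delta$ is replaced by $\max(\delta^{6/5},K^{-\beta})$. After $N-1$ steps it equals $K^{-\beta}$. □

**Proof of Lemma 3.2.** Since $\beta>2$, we can fix $\gamma$ with $1+1/(2\beta)<\gamma<5/4$. Let $m_0\in(K/2,K]$ and $J\in(K^\gamma/2,K^\gamma]$ be powers of two, and consider the levels $m_\ell=2^\ell m_0\le J$. As $\sigma\le K^{-5/4}$,

$$\sigma J\le K^{-c},\qquad J^{-\beta}\le C\varepsilon K^{-c}.$$

Put $g=f-f_0$. By (1.3),

$$\|g\|\le QK^{-\beta},\qquad \|g\|_\infty\le CQK^{1/8-\beta}.\tag{3.8}$$

If $J\|g\|_\infty>1$, then $Q\ge cK^{5/8}$ and the lemma is trivial. So assume $J\|g\|_\infty\le1$. Form $T$ and $A$ with $m=J$. Let $\Sigma_f$ be the covariance of $T/\varepsilon$ under $f$, and put $\Sigma_0=\Sigma_{f_0}$.

*Step 1: the information in $T$.* In this step the data follow $f_0$. Put $G(u)=n^{-1/2}\sum u_k\cdot\xi_k$, so that $EG(u)^2=\|u\|^2$. The function $\Phi_\psi$ does not depend on the level at which $\psi$ is viewed. Hence Taylor's formula and (3.4), used at level $m_\ell$, give

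$$E[\langle T/\varepsilon,\psi\rangle-G(\psi)]^2\le\kappa_\ell\|\psi\|^2\quad(\psi\in V_{m_\ell}),\qquad \kappa_\ell=C\sigma^2m_\ell^2\le\tfrac1{16}.\tag{3.9}$$

In particular $I/2\le\Sigma_0\le2I$.

Gaussian integration by parts gives $E[G(u)T/\varepsilon]=Au$. Put $S=\Sigma_0^{-1/2}A$. Then $\|Su\|$ is the $L^2$ norm of the orthogonal projection of $G(u)$ on the span of the coordinates of $T$. By Pythagoras' theorem and (3.9),

$$\|Su\|\le\|u\|\quad(u\in H),\qquad \|S\psi\|^2\ge(1-\kappa_\ell)\|\psi\|^2\quad(\psi\in V_{m_\ell}).\tag{3.10}$$

*Step 2: a rotation adapted to the levels.* Let $W_0=V_{m_0}$ and $W_\ell=V_{m_\ell}\ominus V_{m_{\ell-1}}$. We claim that some orthogonal map $U$ of $V_J$ satisfies

$$\|(S-U)w\|\le5\kappa_\ell\|w\|,\qquad w\in W_\ell.\tag{3.11}$$

By (3.10), the symmetric form $\langle u,v\rangle-\langle Su,Sv\rangle$ has norm at most $\kappa_\ell$ on $V_{m_\ell}$. Thus, for $w\in W_\ell$ and $v\in V_{m_{\ell-1}}$,

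$$|\langle Sw,Sv\rangle|\le2\kappa_\ell\|w\|\,\|Sv\|.$$

Let $S'w$ be the component of $Sw$ orthogonal to $SV_{m_{\ell-1}}$, with $S'=S$ on $W_0$. Then $\|Sw-S'w\|\le2\kappa_\ell\|w\|$, so the singular values of $S'$ on $W_\ell$ lie in $[1-3\kappa_\ell,1]$. Define $U$ on $W_\ell$ as the isometric factor in the polar decomposition of this restriction. The ranges $S'W_\ell$ are mutually orthogonal, so $U$ is orthogonal and (3.11) holds.

By (1.2), the component of $g$ in $W_\ell$, $\ell\ge1$, has norm at most $Cm_\ell^{-\beta}$. Its component orthogonal to $V_J$ has norm at most $CJ^{-\beta}$. Since $\beta>2$,

$$\|U^*Sg-g\|\le C\Big(\sigma^2K^2\|g\|+\sum_{\ell\ge1}\sigma^2m_\ell^{2-\beta}+J^{-\beta}\Big)\le C\varepsilon(Q\Lambda+K^{-c}).\tag{3.12}$$

*Step 3: mean and covariance under $f$.* By (3.6) and (3.8),

$$\|E_fT-Ag\|\le C\varepsilon Q^2K^{15/8-\beta}.\tag{3.13}$$

The derivative in $s$ of $\operatorname{Var}\Phi_\psi(f_0(t_k)+sg_k+\sigma\xi_k)$ is $2\operatorname{Cov}(\Phi_\psi,\,g_k\cdot\nabla\Phi_\psi)$. By (3.4) the two standard deviations are at most $C\sigma\bar\psi_k$ and $C\sigma J|g_k|\bar\psi_k$. Summing over $k$ shows that $\Sigma_f-\Sigma_0$ has operator norm at most $CJ\|g\|_\infty$. Therefore

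$$\|\Sigma_f-\Sigma_0\|_{HS}\le CJ^{3/2}\|g\|_\infty\le CQK^{2-\beta}.\tag{3.14}$$

If the right side exceeds $1/4$, the lemma is again trivial. So we may assume $\Sigma_f\ge I/4$.

*Step 4: normal approximation.* Write $(T-E_fT)/\varepsilon=\sum X_k(\xi_k)$. Then

$$\langle X_k'(y)v,\psi\rangle=n^{-1/2}\,v\cdot\nabla\Phi_\psi(f(t_k)+\sigma y).$$

Since $\bar\psi_k\le C\sqrt J\|\psi\|$, (3.4) verifies the assumptions of Section 1f with $\alpha=C\sqrt{J/n}$ and $\kappa=\sigma J$. Let $\zeta$ be standard normal in $H$, and put $T'=T+\varepsilon K^{-1}P_J\zeta$. By (1.4),

$$d_{TV}\big(T',\ \mathcal N(E_fT,\ \varepsilon^2(\Sigma_f+K^{-2}I))\big)\le C\varepsilon J^2\log K\le CK^{2-\beta}\log K.\tag{3.15}$$

*Step 5: the map.* Define

$$\mathsf M_{f_0}(\mathcal Z)=f_0+U^*\Sigma_0^{-1/2}T'+\varepsilon(I-P_J)\zeta.$$

This construction does not involve $f$. Replace $T'$ by the normal vector in (3.15). The output is then normal. By (3.12) and (3.13), its mean is within $C\varepsilon Q^2(\Lambda+K^{-c})$ of $f$. By (3.14), its covariance divided by $\varepsilon^2$ is within $C(QK^{2-\beta}+K^{-2}\sqrt J)$ of $I$ in Hilbert–Schmidt norm. Section 1e finishes the proof. □

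**Proof of Lemma 3.3.** Here $L\to\infty$, since $K\le n^{3/5}$, and $s\asymp1$ by (3.2). Put $Y=\sum_{k\le L}u_k(Z_k-t_k)/\sigma$. Given $\theta_1$, it has law $\mathcal N(\theta_1s^2,s^2)$, and the labelled posterior mean of $\theta_1$ is $\tanh Y$. So $p=P(\mathcal N(0,1)>s)\in[c,1/2]$, and every rule $\hat\theta$ satisfies

$$P(\hat\theta\ne\theta_1)-p=E\big[\,|\tanh Y|;\ \hat\theta\ne\operatorname{sgn}Y\big].\tag{3.16}$$

Let $h=\lfloor\min(n\sigma,L/8)\rfloor\ge1$. Choose at least $cL$ disjoint pairs $(k,k+h)$ in $[L/4,3L/4]$. Given $\theta_1$, the variables $\omega_k=(Z_{k+h}-Z_k)/(\sigma\sqrt2)$ are independent $\mathcal N(\mu,1)$ with $|\mu|\le2$. They are independent of the pair sums and of the unpaired data.

With $v=\alpha h/(\sqrt2L\sigma)$, we can therefore write

$$Y=Y_0+R,\qquad R=v\sum_{\text{pairs}}(\omega_k-\mu)\sim\mathcal N(0,\nu^2),\qquad \nu\asymp h/L\asymp\min(1,\sigma K).$$

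Given $\theta_1$, the variable $Y_0\sim\mathcal N(\theta_1s^2,s^2-\nu^2)$ is a function of the pair sums and the unpaired data. Also $\nu^2\le s^2/2$, because $2v^2=(u_{k+h}-u_k)^2\le u_k^2+u_{k+h}^2$.

Now redraw the order within each pair from its conditional law. That is, redraw the sign of $\omega_k$ given $|\omega_k|$ and $\theta_1$. The new data have the same joint law with $\theta_1$ and the same unordered block. For them $Y'=Y_0+R'$, and $Y_0$ is independent of $(R,R')$ given $\theta_1$. The best unlabelled rule gives the same answer on both versions. So (3.16) yields

$$2(p'-p)\ge E\big[\min(|\tanh Y|,|\tanh Y'|);\ YY'<0\big].\tag{3.17}$$

Condition on $\theta_1$. Since $|\mu|\le2$, the differences $\omega_k-\omega_k'$ are independent and symmetric, with variance at least $c$. Hence $E(R-R')^2\ge c\nu^2$. Also $E(R-R')^4\le C\nu^4$, as $R$ and $R'$ are both $\mathcal N(0,\nu^2)$. By the Paley–Zygmund and Chebyshev inequalities, with probability at least $c$,

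$$|R-R'|\ge c\nu\qquad\text{and}\qquad|R|+|R'|\le C\nu.$$

Given such values, $Y_0$ falls with probability at least $c\nu$ in the middle third of the interval between $-R$ and $-R'$. Then $Y$ and $Y'$ have opposite signs and moduli at least $c\nu$. So (3.17) gives $p'-p\ge c\nu^2$. □

## 4. Proof of Theorem 2

Sufficiency follows from Lemma 3.1, since $\|\cdot\|\le\|\cdot\|_8$. For necessity, pass to a subsequence along which $\sigma K\to\infty$.

Fix $B\ge1$. Use (3.1) with $L=\lceil Bn/K\rceil$ and with $\chi(1-t)=-\chi(t)$. Then $\sum_{k\le L}u_k=0$ and $s^2\asymp B^{2\beta+1}$. Also $L\to\infty$ and $L/(n\sigma)\to0$.

At any $\theta\in[-1,1]^m$, the score of $\mathcal Z$ for $\theta_1$ is $\Pi\sum_{j\le L}u_j\xi_j$. Apply (1.5) with $b_j(y)=u_jy$ and $I_j=\{1,\dots,L\}$. Here $|D_{jk}|\le2L/(n\sigma)$. We have $b_j^D(y)=u_j[y+\rho_D(y)]$, where $\rho_D(\xi_1)$ has mean zero and variance at most $CD^2$. Because the $u_j$ sum to zero,

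$$L^{-1}\sum_{j,k\le L}b_j^{D_{jk}}(\xi_k)=\sum_{k\le L}L^{-1}\sum_{j\le L}u_j\rho_{D_{jk}}(\xi_k).$$

The right side is a sum of independent centered terms, with total variance at most $Cs^2(L/(n\sigma))^2$. Hence the Fisher information for $\theta_1$ is at most

$$Cs^2\big[(L/(n\sigma))^2+L^{-1}\big],\tag{4.1}$$

which tends to zero uniformly in $\theta$. The same holds for each $\theta_j$.

The total variation distance between the laws of $\mathcal Z$ at adjacent vertices of the cube is at most half the integral of the square root of the information along the edge. It therefore tends to zero. Assouad's lemma [Tsybakov (2009), Chapter 2] now gives, for large $n$,

$$\mathcal R_n\ge cm\alpha^2L/n\ge cB^{2\beta}K^{-2\beta}.$$

Since $B$ is arbitrary, $K^{2\beta}\mathcal R_n\to\infty$ along the subsequence. □

## 5. Proof of Theorem 3

We split the score into a nearly symmetric part and a part that is nearly annihilated by $\Pi$. For fixed noise and i.i.d. pairs, a decomposition of this kind is due to Harchaoui, Liu and Pal (2020). Here $\sigma\to0$, and we control the second part by (1.5).

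Let $v(t,y)$ be continuous and complex valued, with $|v|\le Ce^{C|y|}$ and $Ev(t,\xi_1)=0$. In this section constants may depend on $a$ and $\lambda$. Put

$$\mathcal S(v)=n^{-1/2}\sum_ke^{i\lambda t_k/\sigma}v(t_k,\xi_k),\qquad [v]^2=\int_0^1E|v(t,\xi_1)|^2dt.$$

Then $E|\mathcal S(v)|^2\to[v]^2$. Also $E\mathcal S(v)^2\to0$, since the partial sums of $e^{2i\lambda t_k/\sigma}$ are $O(n\sigma)=o(n)$. Consequently

$$E(\operatorname{Re}\mathcal S(v))^2\to[v]^2/2.\tag{5.1}$$

The score of $\mathcal Z$ is $(\sqrt n/\sigma)\operatorname{Re}\Pi\mathcal S(a\cdot y)$.

At time $t$, write $y_T$ and $a_T$ for the scalar components along $f'(t)/|f'(t)|$, and $y_N$ and $a_N$ for the normal parts. Put $\kappa=\lambda/|f'(t)|$, so that $x=\kappa^2$. Define

$$u(t,y)=\gamma(t)\,(e^{i\kappa y_T}-e^{-x/2})+e^{-x/2}e^{i\kappa y_T}\,a_N\cdot y_N,\qquad \gamma=\frac{-i\kappa e^{-x/2}a_T}{1-e^{-x}},$$

and $\rho(t,y)=a(t)\cdot y-u(t,y)$. Both functions have mean zero. Direct calculation shows that $[u]^2$ is the right side of (2.5), and that

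$$\int_{\mathbb R}e^{-i\kappa y_T}\rho(t,y)\phi(y)\,dy_T=0\qquad\text{for all }t,\ y_N.\tag{5.2}$$

By (5.1), it suffices to prove that, in $L^2$,

$$\Pi\mathcal S(u)-\mathcal S(u)\to0\qquad\text{and}\qquad\Pi\mathcal S(\rho)\to0.\tag{5.3}$$

For the first claim, let $\vartheta=\vartheta(z)$ be the smallest minimizer of $|z-f(\cdot)|$ on $[0,1]$. If $z=f(t)+\sigma y$, then $|z-f(\vartheta)|\le\sigma|y|$ and $|\vartheta-t|\le2M\sigma|y|$. The first-order condition for the minimum gives

$$(\vartheta-t)/\sigma\to y_T/|f'(t)|,\qquad (z-f(\vartheta))/\sigma\to y_N,$$

locally uniformly on $(0,1)\times\mathbb R^d$. Put

$$F(z)=e^{i\lambda\vartheta/\sigma}\big[\gamma(\vartheta)+e^{-x(\vartheta)/2}a_N(\vartheta)\cdot(z-f(\vartheta))/\sigma\big].$$

Then $e^{-i\lambda t/\sigma}F(f(t)+\sigma y)$ is bounded by $C(1+|y|)$ and tends locally uniformly to $u(t,y)+\gamma e^{-x/2}$. By independence, the symmetric statistic $n^{-1/2}\sum[F(Z_k)-EF(Z_k)]$ differs from $\mathcal S(u)$ by $o(1)$ in $L^2$. This proves the first claim.

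For the second claim, define

$$q(t,y)=\int_{-\infty}^0e^{-i\lambda s}\rho(t,y+sf'(t))\,\phi(y+sf'(t))\,ds,\qquad b=q/\phi.$$

By (5.2), the same integral over the whole line is zero. So we may integrate over whichever half-line leads away from $y_T=0$. This shows that $b$ is continuous and $|b|\le C(1+|y|)$. Moreover,

$$\frac d{ds}\big[e^{-i\lambda s}q(t,y+sf')\big]=e^{-i\lambda s}\rho(t,y+sf')\,\phi(y+sf').\tag{5.4}$$

Integrating (5.4) over $y$ gives $Eb(t,\xi_1)=0$.

Fix $0<\eta<1$, and let $h=\lfloor\eta n\sigma\rfloor$, so that $h\to\infty$ and $h=o(n)$. Apply (1.5) to

$$b_j=n^{-1/2}e^{i\lambda t_j/\sigma}b(t_j,\cdot),\qquad I_j=\{j+1,\dots,j+h\},\qquad j\le n-h.$$

The right side of (1.5) is $O(1/h)$.

On the left side, collect the terms involving each $\xi_k$. We have $D_{k-l,k}=f'(t_k)\,l/(n\sigma)+o(1)$ uniformly for $l\le h$. The map $(t,D)\mapsto b(t,\cdot)^D$ is continuous into $L^2(\phi)$. So for $h<k\le n-h$ the averages over $l$ are Riemann sums that converge uniformly in $L^2(\phi)$. The remaining $2h$ indices contribute variance $O(h/n)$. It follows that $\Pi\mathcal S(v_\eta)\to0$, where

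$$v_\eta(t,y)=\frac1{\eta\phi(y)}\int_0^\eta\big[e^{-i\lambda s}q(t,y+sf'(t))-q(t,y)\big]ds.$$

Hence

$$\limsup_nE|\Pi\mathcal S(\rho)|^2\le[\rho-2v_\eta/\eta]^2.$$

By (5.4) and dominated convergence, the right side tends to zero with $\eta$. This proves (5.3). □

## 6. Remarks

(i) *The labels themselves.* Even if $f$ is known, any guess $\hat Z_j\in\mathcal Z$ of the $j$th observation is correct with probability at most $C(n\sigma)^{-1/2}$. Indeed, for $|k-j|\le n\sigma$, the interchange in Section 1g and the Cauchy–Schwarz inequality give $P(\hat Z_j=Z_j)^2\le CP(\hat Z_j=Z_k)$. Now sum over $k$. Thus for $1/n\ll\sigma\ll n^{-5/(8\beta-6)}$ almost every label is lost, while $\Delta\to0$.

(ii) *The one-dimensional case.* For $d=1$ the class $\mathcal F$ consists of smooth increasing functions with derivative bounded below. Theorems 1 and 2 then give sharp thresholds for uncoupled isotonic regression over this class, a smooth version of the problem in Chow's Remark (ii).

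(iii) *The condition $\beta>2$.* The threshold of Theorem 1 is false for $3/2<\beta<2$. Suppose that $n\sigma^{2\beta-2}\to\infty$. In Section 4 take $L=\lfloor n\sigma/B\rfloor$ and $\theta_1=\dots=\theta_m$, and reduce $\alpha$ so that the labelled information $ms^2$ equals $B$. The calculation behind (4.1), summed over the blocks, bounds the unlabelled information by $C/B+o(1)$. Letting $B\to\infty$ gives $\liminf\Delta\ge1/2$. For these $\beta$ we have $n^{-1/(2\beta-2)}=o(n^{-5/(8\beta-6)})$.

(iv) *Closed curves.* On a closed curve, a field $\psi$ is the restriction of a gradient only if $\oint\psi\cdot f_0'\,dt=0$. The direction $\psi=f_0'$ violates this condition. It is the infinitesimal form of the rotation in Chow's example. Our theorems do not cover closed or self-crossing curves.

(v) *Questions.* Does Theorem 1 hold for closed curves when the labels are known only up to rotation and reversal? What is the threshold for $\beta\le2$? The maps constructed here use the value of $\sigma$ and a search over a net. Can they be made adaptive and computationally efficient?

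## REFERENCES

BALABDAOUI, F., DOSS, C. R. and DUROT, C. (2021). Unlinked monotone regression. *J. Mach. Learn. Res.* **22**(172) 1–60.

CAPITAO-MINICONI, J., GASSIAT, É. and LEHÉRICY, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

CHATTERJEE, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143** 1–40.

CHOW, Y. (1987). Estimating trajectories. *Ann. Statist.* **15** 552–567.

DE BOOR, C. (1978). *A Practical Guide to Splines*. Springer, New York.

DEMKO, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14** 616–619.

DUROT, C. and MUKHERJEE, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

GENOVESE, C. R., PERONE-PACIFICO, M., VERDINELLI, I. and WASSERMAN, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* **40** 941–963.

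HAN, Y. and NILES-WEED, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

HARCHAOUI, Z., LIU, L. and PAL, S. (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

HOUSSINEAU, J., JASRA, A. and SINGH, S. S. (2018). On the loss of Fisher information in some multi-object tracking observation models. arXiv:1803.09496.

*Learning near-identity transport from unlabelled particle snapshots* (2026). arXiv:2612.34155.

LIANG, Y. and HAN, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

NEMIROVSKI, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738** 85–277. Springer, Berlin.

NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

RIGOLLET, P. and WEED, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* **8** 691–717.

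SLAWSKI, M. and SEN, B. (2022). Permuted and unlinked monotone regression in $\mathbb R^d$: an approach based on mixture modeling and optimal transport. arXiv:2201.03528.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
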